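# A short finiteness proof for van der Wal's successive approximation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

J. van der Wal gave an algorithm for the average return Markov decision process with finite state and action spaces in which every policy has an irreducible aperiodic Markov chain. We give a short proof of his theorem that the algorithm stops with a near optimal policy and bounds for the maximal gain. The proof follows one number, the smallest component of the residual. This number is bounded and never decreases, and one inequality for weighted averages shows that either loop of the algorithm, if endless, would drive it to infinity. A separate argument shows that his modified algorithm is finite whenever every policy has a single recurrent class and that class is aperiodic.

## 1. Introduction and notations

Let $S=\{1,\dots,N\}$ be the set of states and $K_i$ the finite set of actions in state $i$. An action $u_i\in K_i$ has a return $q(u_i)$ and a row $p(u_i)$ of transition probabilities. For a policy $u\in K:=K_1\times\dots\times K_N$ these data form a column $q(u)$ and a stochastic matrix $P(u)$. Until section 3 every $P(u)$ is *completely ergodic*, that is, irreducible and aperiodic.

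With $e=(1,\dots,1)^T$, the gain $g(u)$ is given by

$$g(u)e=\lim_{n\to\infty}\frac1n\sum_{t=0}^{n-1}P^t(u)q(u),$$

and $u^*$ denotes a policy of maximal gain.

For $x\in\mathbb R^N$ we write $[x]_i$ for the $i$-th component, $\min x$ and $\max x$ for the extreme components, and $\Delta x:=\max x-\min x$. Inequalities between vectors are componentwise. If $P$ is stochastic, all components of $Px$ lie between $\min x$ and $\max x$. The *residual* of a policy $u$ and a vector $v$ is

$$r(u,v):=q(u)+P(u)v-v .$$

Apart from the existence of the gain, which the theorem presupposes, we use one fact about Markov chains: all sufficiently high powers of a finite irreducible aperiodic stochastic matrix have only positive entries [5, Proposition 1.7].

Section 2 proves the main theorem of J. VAN DER WAL [9, Theorem 1], with a slightly sharper third estimate. Section 3, which is not needed for that proof, admits transient states.

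## 2. The algorithm

The algorithm of [9] is a form of R.A. HOWARD's policy iteration [4] in which each policy is evaluated only approximately. The proof in [9] starts from the geometric convergence of $P^n(u)$ to a limit matrix. It shows by a Cauchy estimate that the approximate values converge, and identifies their limit through the uniqueness of the solution of Howard's equations. It then compares the gains of successive policies, using the positivity of the limit matrix, to show that eventually no policy can return. We need none of these steps.

The tools we use instead are known. Lemma 1 is the bound of A.R. ODONI [8] and N.A.J. HASTINGS [3]. The recursion $r\mapsto P(u)r$ is in [9], as is the idea of weighing a multiple of $\alpha$ against the tolerance. Inequality (2) is Markov's averaging estimate (see [2, p. 173]).

Closest to our argument is VAN DER WAL's later use of a monotone smallest residual for the value oriented method [11]. Y. MURTHY, M. MOHARRAMI and R. SRIKANT adapted it to approximate policy iteration [6], by way of stationary distributions and exact relative values, and to risk sensitive problems [7]. These papers treat other algorithms and work with matrices that have a positive diagonal. Our observation is that for the algorithm of [9], as it stands, monotonicity and (2) settle both loops.

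In our notation the algorithm reads as follows.

**STEP 0** Choose a policy $u$, a number $\alpha>0$ and positive tolerances $\varepsilon_0\ge\varepsilon_1\ge\dots$ tending to $0$. Put $v:=0$, $\pi:=e/N$, $\delta:=\frac12$, $k:=0$.

**STEP 1** Replace $\pi$ by $(P(u)^T)^2\pi$.

**STEP 2** As long as $\Delta r(u,v)>\varepsilon_k$, replace $v$ by $q(u)+P(u)v-[q(u)+P(u)v]_N\,e$.

**STEP 3** In each state with $[\pi]_i\ge\delta$ let $w_i\in K_i$ be any maximizer of $q(w_i)+p(w_i)v$. In the other states let $w_i:=u_i$. Put $d:=r(w,v)-r(u,v)$. If $\delta=0$ and $\max d<\alpha$, **STOP**. Otherwise put $u:=w$ and $k:=k+1$.

**STEP 4** If $\delta=\frac12$ and $N>2$, put $\delta:=1/N$ and return to STEP 1. Otherwise put $\delta:=0$ and return to STEP 2.

*Round* $k$ is the execution of STEP 2 with tolerance $\varepsilon_k$, together with the following STEP 3. Let $u^k$ and $r^k$ be the policy and the residual on leaving STEP 2 in round $k$, so that $\Delta r^k\le\varepsilon_k$. (In [9], $r^k$ is called $g_{n_k+1}(u^k)$.) About $\pi$ and $\delta$ we need only that $\delta=0$ from round 2 on, and that STEP 3 examines every state when $\delta=0$.

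**Lemma 1.** For all $u$ and $v$ we have $\min r(u,v)\le g(u)\le\max r(u,v)$.

*Proof.* With $P=P(u)$,

$$\frac1n\sum_{t=0}^{n-1}P^t\,r(u,v)=\frac1n\sum_{t=0}^{n-1}P^tq(u)+\frac{P^nv-v}{n}.$$

The components of the left side lie between the two bounds, and the right side tends to $g(u)e$. ∎

Now follow the current residual $r=r(u,v)$ through the algorithm. An iteration of STEP 2 adds $r$ and a multiple of $e$ to $v$, so it changes $r$ into $r+(P(u)-I)r=P(u)r$. STEP 3 changes $r$ into $r+d$, where $d\ge0$. Neither operation lowers $\min r$. Together with Lemma 1 this gives:

$$\text{throughout the algorithm, }\min r\text{ never decreases and never exceeds }g(u^*).\tag{1}$$

Choose $m\ge1$ and $c>0$ such that all entries of all $P^m(u)$, $u\in K$, are at least $c$. The entries of higher powers are averages of these, so they too are at least $c$. Hence

$$\min P^n(u)x\ \ge\ c\,\max x\qquad\text{for all } x\ge0,\ n\ge m,\ u\in K.\tag{2}$$

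We apply (2) once to each loop.

**Lemma 2.** Every execution of STEP 2 is finite.

*Proof.* Taking $x=r-(\min r)e$ in (2) gives $\min P^m(u)r\ge\min r+c\,\Delta r$. An endless STEP 2 in round $k$ would therefore raise $\min r$ by more than $c\varepsilon_k$ in every $m$ iterations, contrary to (1). ∎

**Lemma 3.** If $k\ge2$ and the algorithm does not stop in round $k$, then

$$\min r^{k+1}\ \ge\ \min r^k+c\alpha-\varepsilon_{k+1}.$$

*Proof.* Put $P=P(u^{k+1})$. Then $r^{k+1}=P^n(r^k+d)$ for some $n\ge0$, where $d\ge0$ and $\max d\ge\alpha$. By (2) with $x=d$,

$$\min r^{k+1}+\varepsilon_{k+1}\ \ge\ \max r^{k+1}\ \ge\ \min P^mr^{k+1}\ =\ \min P^{m+n}(r^k+d)\ \ge\ \min r^k+c\alpha .\qquad∎$$

**Theorem 1.** Let every $P(u)$ be completely ergodic. Then the algorithm is finite. If it stops in round $k$, then

(i) $g(u^*)-g(u^k)<\alpha+\varepsilon_k$,

(ii) $\min r^k\le g(u^k)\le\min r^k+\varepsilon_k$,

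(iii) $\min r^k\le g(u^*)<\min r^k+\varepsilon_k+\alpha$.

*Proof.* Each round is finite by Lemma 2. If there were infinitely many rounds, Lemma 3 would give $\min r^{k+1}\ge\min r^k+c\alpha/2$ for all large $k$, contrary to (1).

Lemma 1 and $\Delta r^k\le\varepsilon_k$ give (ii). At STOP the policy $w$ maximizes in every state, so $r(u^*,v)\le r(w,v)=r^k+d$ with $\max d<\alpha$. By Lemma 1,

$$\min r^k\le g(u^k)\le g(u^*)\le\max r(u^*,v)<\min r^k+\varepsilon_k+\alpha ,$$

which contains (i) and (iii). ∎

**Remark 1.** The upper bound in (iii) has $2\varepsilon_k$ in [9] where we have $\varepsilon_k$.

**Remark 2.** The proof bounds the number of rounds without counting policies. Choose $k_0\ge2$ with $\varepsilon_{k_0}\le c\alpha/2$. The initial residual is $q(u^0)$, so by (1) and Lemma 3 the last round has index at most

$$k_0+\frac{2\,\bigl(g(u^*)-\min q(u^0)\bigr)}{c\alpha}.$$

## 3. The ergodic case

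We now assume only that every $P(u)$ is *ergodic*: it has a single recurrent class, this class is aperiodic, and there may be transient states. For this case [9] proposes a *modified algorithm*, in which STEP 3 replaces $u_i$ by $w_i$ only in the states with $[d]_i\ge\alpha$.

Finiteness is proved in [9, Theorem 2] when all policies have the same recurrent class of $N-1$ states, and is conjectured there in general. VAN DER WAL later treated unichain matrices with a slightly different algorithm [10], so we claim no priority for admitting transient states. The argument below borrows D. BLACKWELL's idea [1] of a discount factor close to 1. It treats changes in recurrent and in transient states alike.

Lemma 1 and the recursion $r\mapsto P(u)r$ remain valid. Inequality (2) is replaced by the following standard estimate.

**Lemma 4.** There is a constant $C$ such that $\sum_{n\ge0}\Delta(P^n(u)x)\le C\,\Delta x$ for all $u\in K$ and $x\in\mathbb R^N$.

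*Proof.* Let $s$ be recurrent under $u$. Every state leads to $s$, and $[P^n(u)]_{ss}>0$ for all large $n$. So column $s$ of $P^n(u)$ is positive for all large $n$. As $K$ is finite, there are $m\ge 1$ and $c>0$ such that each $P^m(u)$ has a column $s=s(u)$ with all entries at least $c$.

The components of $P^m(u)x$ then lie between $c[x]_s+(1-c)\min x$ and $c[x]_s+(1-c)\max x$. Thus $\Delta(P^m(u)x)\le(1-c)\Delta x$. Since also $\Delta(P(u)x)\le\Delta x$, we may take $C=m/c$. ∎

Fix $\lambda\in(0,1)$ with $(1-\lambda)C^2\Delta q(u)<\alpha/2$ for all $u\in K$, and fix $k_1\ge2$ with $C\varepsilon_{k_1}\le\alpha/2$. The discounted return

$$V(u):=\sum_{n\ge0}\lambda^nP^n(u)q(u)$$

satisfies $V(u)=q(u)+\lambda P(u)V(u)$. Since $\Delta$ is a seminorm, Lemma 4 gives $\Delta V(u)\le C\,\Delta q(u)$.

**Lemma 5.** If $k\ge k_1$ and the modified algorithm passes from round $k$ to round $k+1$, then $V(u^{k+1})\ge V(u^k)$, with strict inequality in some component.

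*Proof.* Write $u=u^k$, $u'=u^{k+1}$ and $P=P(u)$. Let $v$ be the vector used in STEP 3 of round $k$, and put $y:=\lambda V(u)-v$. Then

$$(I-P)y=r^k-(1-\lambda)V(u)\qquad\text{and}\qquad y=\sum_{t=0}^{n-1}P^t(I-P)y+P^ny .$$

Letting $n\to\infty$ and using Lemma 4, we find

$$\Delta y\le C\,\Delta\bigl((I-P)y\bigr)\le C\varepsilon_k+(1-\lambda)C^2\Delta q(u)<\alpha .$$

Now consider

$$z:=q(u')+\lambda P(u')V(u)-V(u)=r(u',v)-r(u,v)+\bigl(P(u')-P\bigr)y .$$

Where the action is kept, $[z]_i=0$. Where it is changed, $[z]_i\ge\alpha-\Delta y>0$. Some action is changed, since $\delta=0$ and the algorithm did not stop. Finally $(I-\lambda P(u'))(V(u')-V(u))=z$, so that

$$V(u')-V(u)=\sum_{n\ge0}\lambda^nP^n(u')z\ \ge\ z .\qquad∎$$

**Theorem 2.** Let every $P(u)$ be ergodic. Then the modified algorithm is finite, and the estimates (i)–(iii) hold when it stops.

*Proof.* By Lemma 4, $\Delta(P^n(u)r)\to0$, so every execution of STEP 2 is finite. By Lemma 5 the policies $u^k$ with $k\ge k_1$ are distinct, so there are finitely many rounds. The proof of (i)–(iii) used only Lemma 1 and the two stopping tests, which are unchanged. ∎
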